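# STATE EVOLUTION FOR MULTILINEAR AMP WITH SPARSE SAMPLING, GENERAL NOISE, AND A LEARNED CORE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

State evolution (SE) for general-core multilinear approximate message passing (AMP) has been proved when all $I^N$ entries of an order-$N$ tensor are observed, the noise is Gaussian, and the core is known. That theorem gives no rate. We remove the three restrictions and supply a rate. When the noise and the factor rows have all moments, SE holds as soon as the number of observed entries grows faster than $I$, and this condition is necessary. With $dI$ observed entries and smooth row maps and tests, the error is at most $\min(d,I)^{-1/2+\epsilon}$, and the exponent $1/2$ is optimal. If the noise has only $\kappa>2$ moments, SE holds with $I^{\kappa/(\kappa-2)+\epsilon}$ entries and can fail with $I^{\kappa/(\kappa-2)-\epsilon}$. The observation channel may be nonlinear, and the core may be re-estimated from the same data at every iteration. The proof combines a mixed-norm bound for sparse random tensors, a leave-one-out analysis, and a comparison between systems of different sizes.

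## 1 INTRODUCTION

A large multiway array is rarely measured in full. Its observed entries may be quantized or corrupted by outliers, and the core that couples its latent factors must usually be fitted along with them. A theory of tensor algorithms should allow for all three features.

AMP is attractive because a deterministic recursion, its state evolution, predicts the empirical law of its iterates (Bayati & Montanari, 2011). Anonymous (2026, Theorem 4.3) proved this prediction for asymmetric Tucker models with a general core. That work treats a fully observed Gaussian tensor with a known core. It leaves open missing observations, learned cores, and finite-sample bounds.

Its two main tools are unavailable under sparse sampling. The first is exact Gaussian conditioning. The second is an $O(I^{1-N/2})$ bound on the injective norm of the normalized noise. When each row meets about $d$ observed entries, a single normalized entry has size $d^{-1/2}$, so this bound is false for $d\ll I^{N-2}$. This second obstacle arises only for $N\ge3$.

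**Key idea.** A Hessian of the multilinear interaction has only two free arguments. The others are AMP iterates, which can be controlled entrywise. The relevant norm of an order-$k$ tensor is therefore

$$\|X\|_\star=\max_{m\ne m'}\ \sup\big\{|X(v_1,\dots,v_k)|:\ \|v_m\|_2,\|v_{m'}\|_2\le1,\ \|v_l\|_\infty\le1\text{ for }l\ne m,m'\big\}.\tag{1}$$

We show that this norm stays essentially bounded at every polynomial sparsity. Applied to one slice of the data, the same estimate shows that deleting a row perturbs the trajectory almost linearly.

**Contributions.**

- **Quantitative SE for sampled tensors.** Theorem 4.2 bounds the error in the joint row law for general channels, empirical coefficients, learned cores, and row maps of polynomial growth.
- **Sample-size conditions.** Theorem 5.1 gives the number of observations that suffices for a given noise tail. It contains Theorem 4.3 of Anonymous (2026).
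- **Matching obstructions.** Proposition 6.1 shows that the sampling condition, the rate exponent, the heavy-tail exponent, and the requirement of all row moments cannot be improved in general.

**Proof overview.** We first freeze the coefficients and analyze polynomial sparsity by deleting one row. A comparison of local neighborhoods then covers sparser systems, and uniformity in the coefficients recovers the actual algorithm. Section 4.3 gives more detail.

The horizon and channel dimensions are fixed throughout. Section 7 lists what remains open.

## 2 RELATED WORK

**Matrix AMP beyond Gaussian disorder.** Universality is known for independent entries (Bayati et al., 2015; Chen & Lam, 2021; Wang et al., 2024), for sparse variance profiles (Hachem, 2024), and under a fourth-moment tail condition (Dwivedi & Kim, 2026). Quantitative results include Bao et al. (2025), Han (2025), and Nguyen et al. (2026). In these works the data act linearly on the iterate. Kamilov et al. (2014) treat parameter learning within matrix AMP.

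**Tensor AMP and state evolution.** Rigorous SE for dense Gaussian tensors is due to El Alaoui et al. (2021), Huang & Sellke (2024), and Anonymous (2026). Chen et al. (2023) prove SE for a non-backtracking algorithm on locally treelike regular hypergraphs, with the degree sent to infinity after the size. Cheng et al. (2025) and Cavaliere et al. (2025) derive SE formally for partially observed tensors of growing rank, a regime we do not address. Channel universality was proposed for low-rank estimation by Lesieur et al. (2015). Zou & Reeves (2026) prove it for the tensor free energy. Table 1 compares our result with the closest theorem.

Table 1: Scope of the two general-core SE theorems.

| | Anonymous (2026) | This work |
|---|---|---|
| Observed entries | all $I^N$ | any $\omega(I)$ |
| Channel | additive Gaussian | moment conditions only |
| Core used by AMP | the true core | true, misspecified, or learned |
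| Row maps | Lipschitz | polynomial growth |
| Error bound | none | polynomial, with optimal exponent in the smooth case |

**Relation to prior proof methods.** The leave-one-out representation of AMP, and the reduction of Onsager cancellation to traces of response matrices, come from Bao et al. (2025). They control these traces by Gaussian integration by parts. We read them off from the expansion that gives the representation. The two-case argument in Lemma B.1 follows the light/heavy idea of Friedman et al. (1989), which Zhou & Zhu (2021) applied to the injective norm of sparse tensors. Stochastic domination and recursive moment estimates are borrowed from random matrix theory (Erdős et al., 2013; Lee & Schnelli, 2018). The covariance map and the factorized reaction for a known core are those of Anonymous (2026).

## 3 SAMPLED MULTILINEAR AMP

### 3.1 Observation model

Fix $N\ge3$, a horizon $T$, channel dimensions $P_1,\dots,P_N$, and $\nu>0$. Mode $n$ has an index set $V_n$ of size $I_n$. These sets are disjoint, their union is $V$, and $I=(\prod_nI_n)^{1/N}$. An entry is a tuple $e\in\prod_nV_n$, and $i\in e$ means that $i$ is one of its indices. We write $x_e=(x_{e_1},\dots,x_{e_N})$, and $\operatorname{av}_n$ for the average over $V_n$.

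Row $i\in V_n$ carries a pair $r_i=(a_i,x_i^0)$, consisting of a planted vector and an initialization in $\mathbb R^{P_n}$. We use column vectors, so our matrices are the transposes of those in Anonymous (2026). A core $\mathcal C\in\mathbb R^{P_1\times\dots\times P_N}$ is read as an $N$-linear form, with gradient $\nabla_n\mathcal C$ in its $n$th argument. The signal is $Z_e=\mathcal C^\star(a_e)$ for a fixed core $\mathcal C^\star$.

The algorithm receives

$$W_e=\xi_e\,w(Z_e,U_e),\qquad \xi_e\sim\mathrm{Bernoulli}(\rho),\qquad d:=\rho I^{N-1}.\tag{2}$$

The families $(\xi_e)$ and $(U_e)$ are i.i.d., and are independent of each other and of the rows. The measurable function $w$ may depend on the size. The expected number of observed entries is $dI$. The main example is the *additive channel*

$$W_e=\xi_e\,\frac{Z_e+\sqrt{\nu d}\,G_e}{\nu d},\qquad \mathbb EG_e=0,\quad\mathbb EG_e^2=1.\tag{3}$$

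For $\rho=1$ and Gaussian noise, this is the model of Anonymous (2026).

### 3.2 Finite-system recursion

Put $\alpha_n=I/(\nu I_n)$. For two cores and a tuple $E=(E_m)$ of $P_m\times P_m$ matrices, define

$$[\mathcal K_n(\mathcal C,\mathcal C';E)]_{p_np_n'}=\alpha_n\sum_{(p_m,p'_m)_{m\ne n}}\mathcal C_{\boldsymbol p}\,\mathcal C'_{\boldsymbol p'}\prod_{m\ne n}E_m[p_m,p'_m].\tag{4}$$

This map is linear in each $E_m$ with $m\ne n$, and

$$\mathcal K_n\big(\mathcal C,\mathcal C';(y_my_m'^\top)_m\big)=\alpha_n\nabla_n\mathcal C(y)\,\nabla_n\mathcal C'(y')^\top.\tag{5}$$

Let $E[m\to H]$ be the tuple with $E_m$ replaced by $H$. Let $E^\otimes=E_1\otimes\dots\otimes E_N$, acting on cores.

Start from $x^{-1}=0$, $J^0=0$, and $\mathcal C^{-1}=0$. At time $t$ the algorithm computes

$$Q_n^{t,s}=\operatorname{av}_n x^t(x^s)^\top,\qquad J_n^t=\operatorname{av}_nD_bf_{n,t-1}(b^{t-1},K_n^{t-1}),\qquad \mathcal S^t=\frac1I\sum_eW_e\,x^t_{e_1}\otimes\dots\otimes x^t_{e_N}.\tag{6}$$

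Using a core update $\Gamma_t$, it forms the coefficients

$$\begin{aligned}\mathcal C^t&=\Gamma_t(\mathcal S^t,Q^{t,t},Q^{t,t-1},J^t,\mathcal C^{t-1}),\qquad K_n^t=\mathcal K_n(\mathcal C^t,\mathcal C^t;Q^{t,t}),\\ \Omega_n^t&=\sum_{m\ne n}\mathcal K_n\big(\mathcal C^t,\mathcal C^{t-1};Q^{t,t-1}[m\to J_m^t]\big).\end{aligned}\tag{7}$$

By (5), $K_n^t\succeq0$. Each row $i\in V_n$ is then updated with the row map $f_{n,t}$:

$$b_i^t=\sum_{e\ni i}W_e\nabla_n\mathcal C^t(x_e^t)-\Omega_n^tx_i^{t-1},\qquad x_i^{t+1}=f_{n,t}(b_i^t,K_n^t).\tag{8}$$

The constant update $\Gamma_t\equiv\mathcal C^\star$ gives known-core AMP. We also track $M_n^t=\operatorname{av}_nx^ta^\top$, which the algorithm does not use.

## 4 QUANTITATIVE STATE EVOLUTION

### 4.1 The population recursion

Bars denote population quantities. Let $(\bar a_n,\bar x_n^0)\sim\mu_n$. Define $\bar Q,\bar M,\bar J$ by replacing row averages with expectations, and set

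$$\bar{\mathcal S}^t=\frac1\nu\Big\{(\bar M^t)^\otimes\mathcal C^\star+\sum_{m=1}^N\big(\bar Q^{t,t-1}[m\to\bar J_m^t]\big)^\otimes\bar{\mathcal C}^{t-1}\Big\}.\tag{9}$$

Obtain $\bar{\mathcal C}^t,\bar K^t,\bar\Omega^t$ from (7) with barred inputs. Then put

$$\bar b_n^t=\mathcal K_n(\bar{\mathcal C}^t,\mathcal C^\star;\bar M^t)\bar a_n+u_n^t,\qquad\bar x_n^{t+1}=f_{n,t}(\bar b_n^t,\bar K_n^t).\tag{10}$$

The process $(u_n^t)_t$ is centered Gaussian and independent of $(\bar a_n,\bar x_n^0)$, with

$$\mathbb E\,u_n^t(u_n^s)^\top=\mathcal K_n(\bar{\mathcal C}^t,\bar{\mathcal C}^s;\bar Q^{t,s}).\tag{11}$$

Applying (5) to histories drawn independently across modes shows that (11) is a valid covariance. It may be singular.

### 4.2 State evolution

A function is *pseudo-Lipschitz* of order $k$ with constant $C$ if $|\psi(v)-\psi(v')|\le C(1+|v|+|v'|)^{k-1}|v-v'|$. If no order is named, any finite order is allowed. A function is *smooth* if it is $C^3$ and its derivatives through order three are polynomially bounded.

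**Assumption 4.1.** *There are an accuracy parameter $\delta\in(0,1]$ and constants $\Lambda_0,\Lambda_1,\dots$ with the following properties.*

*(A1) Scales. We have $\Lambda_0^{-1}\le I_n/I\le\Lambda_0$, $\ I^{-1/2}\le\delta$, and $1\le d\le\delta^{-\Lambda_0}$.*

*(A2) Rows. For each $k\ge1$, $\mathbb E\operatorname{av}_n|r|^k+\mu_n(|r|^k)\le\Lambda_k$. For each pseudo-Lipschitz $\psi$ of order $k$ with constant one, $\|\operatorname{av}_n\psi(r)-\mu_n(\psi)\|_{L^k}\le\Lambda_k\delta$.*

*(A3) Channel. For all $z\in\mathbb R$ and $k\ge3$, the variable $\omega=w(z,U_e)$ satisfies*

$$|d\,\mathbb E\omega-z/\nu|+|d\,\mathbb E\omega^2-1/\nu|\le\Lambda_2\delta(1+|z|)^{\Lambda_2},\qquad d\,\mathbb E|\omega|^k\le\Lambda_k\delta^{k-2}(1+|z|)^{\Lambda_k}.$$

*(A4) Maps. The maps $f_{n,t}$ and $\Gamma_t$ are fixed. Each $f_{n,t}(b,S)$ is $C^1$ in $b$. Both $f_{n,t}$ and $D_bf_{n,t}$ are pseudo-Lipschitz in $(b,S)$ when $S\succeq0$ ranges over a bounded set. Each $\Gamma_t$ is Lipschitz on bounded sets of inputs with all $Q_n^{t,t}\succeq0$.*

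Condition (A2) holds for i.i.d. rows with all moments. It also holds for deterministic rows with bounded empirical moments, when $\mu_n$ is their empirical law.

**Theorem 4.2 (Quantitative state evolution).** *Under Assumption 4.1, there is $\gamma>0$, depending only on $T$, with the following property. For every pseudo-Lipschitz $\psi$, mode $n$, and $D>0$, with probability at least $1-C\delta^D$,*

$$\Big|\operatorname{av}_n\psi(a,x^{0:T+1},b^{0:T})-\mathbb E\psi(\bar a_n,\bar x_n^{0:T+1},\bar b_n^{0:T})\Big|\le\delta^\gamma,\tag{12}$$

*and each of $M^t,Q^{t,s},J^t,\mathcal S^t,\mathcal C^t,K^t,\Omega^t$, for $s,t\le T$, is within $\delta^\gamma$ of its population value.*

*Suppose in addition that $\psi$ is smooth, and that $f_{n,t}$ and $D_bf_{n,t}$ are smooth in $b$, uniformly over bounded $S$. Then every $\gamma<1$ is allowed.*

*The constant $C$ depends only on $D,\gamma,\psi,(\Lambda_k)$ and the fixed data $N,T,(P_n),\nu,\mathcal C^\star,f,\Gamma$.*

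**The additive channel.** In (3) we have $d\,\mathbb E\omega=z/\nu$ and $d\,\mathbb E\omega^2=1/\nu+z^2/(\nu^2d)$. If the noise has all moments, then also $d\,\mathbb E|\omega|^k\le C_kd^{1-k/2}(1+|z|)^k$. For $1\le d\le I^{N-1}$ and bounded aspect ratios, (A1) and (A3) therefore hold with

$$\delta=\min(d,I)^{-1/2}.\tag{13}$$

There is no factor $\log I$ in (12), so $d$ may diverge arbitrarily slowly.

### 4.3 Proof architecture

Appendix A introduces the recursion with frozen coefficients. Appendices B and C treat the case where $I$ is at most a power of $1/\delta$. Deleting row $i$ writes its field as a sum of conditionally independent terms, plus a reaction that the Onsager term should cancel. The uncancelled part at time $t$ is governed by how rows respond to their own earlier fields. Those responses are governed by the uncancelled part at time $t-1$, which closes an induction.

For larger $I$, the law of a fixed-depth neighborhood hardly depends on $I$. Appendix D uses this to replace the system by one of polynomial size, and then makes the estimate uniform in the coefficients. Appendix E substitutes the empirical coefficients and proves Theorem 4.2.

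## 5 CONSEQUENCES OF THE QUANTITATIVE ROW LAW

### 5.1 How many observations suffice

**Theorem 5.1 (Sample size and noise tails).** *Consider (3) with a fixed noise law and maps satisfying (A4). Let $I\to\infty$ with $I_n/I\to c_n\in(0,\infty)$. Run SE with $\alpha_n=1/(\nu c_n)$ and fixed laws $\mu_n$.*

*Suppose the empirical row laws converge to $\mu_n$ in probability in every Wasserstein distance $\mathsf W_q$, $q<\infty$. Then all errors in Theorem 4.2 tend to zero in probability in each of the following cases.*

*(a) The noise has all moments, and $d\to\infty$.*

*(b) $\mathbb E|G_e|^\kappa<\infty$ for some $\kappa>2$, and $dI\ge I^{\kappa/(\kappa-2)+\epsilon}$ for some $\epsilon>0$.*

*Convergence of the rows in $\mathsf W_2$ suffices, for the coefficients and for tests of order two, in the following case.*

*(c) The noise is sub-Gaussian and $\inf\rho>0$. Over bounded covariance inputs, $D_bf_{n,t}$ is bounded and Lipschitz, and $|f_{n,t}(b,S)-f_{n,t}(b,S')|\le C(1+|b|)|S-S'|$.*

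Appendix F gives the proof. Theorem 4.3 of Anonymous (2026) follows from (c) with $\rho=1$, Gaussian noise, and $\Gamma_t\equiv\mathcal C^\star$. Under full observation, (b) requires $\kappa>2N/(N-1)$. Any moment above the third is thus enough at every order.

### 5.2 Quantized data and learned cores

Suppose each observed entry reveals only $Y_e=\operatorname{sign}(Z_e+\sqrt{\nu_0d}\,G_e)$, with $G_e$ standard Gaussian. Put $\nu=\pi\nu_0/2$ and $W_e=\xi_eY_e/\sqrt{\nu d}$. Then $d\,\mathbb E\omega=z/\nu+O(|z|^3/d)$ and $d\,\mathbb E|\omega|^k=\nu^{-k/2}d^{1-k/2}$, so (A3) holds with (13). One-bit quantization thus multiplies the noise level in SE by $\pi/2$.

The ridge update $\mathcal C^t=\nu\{(Q^{t,t})^\otimes+\lambda\,\mathrm{Id}\}^{-1}\mathcal S^t$, with $\lambda>0$, satisfies (A4). The sum in (9) is the bias caused by fitting the core to the data that produced the factors. Its empirical version is observable, so $\Gamma_t$ may subtract it. What remains estimates $\nu^{-1}(\bar M^t)^\otimes\mathcal C^\star$ at the rate of Theorem 4.2.

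## 6 SHARPNESS

Take the additive channel with $I_n=I$, $P_n=1$, $\nu=1$, $\mathcal C^t=\mathcal C^\star=1$, $a_i=0$, and $f_{n,t}(b,S)=b$. Let $d\ge1$, and let $x_i^0=1$ unless stated otherwise. SE gives $\bar b_n^0\sim\mathcal N(0,1)$ and finite moments at every time.

**Proposition 6.1 (Obstructions).** *The following hold as $I\to\infty$.*

*(a) If $d$ is bounded, the empirical law of $b^0$ does not converge weakly to its SE law.*

*(b) If $d\to\infty$ and the noise has all moments with $\mathbb EG_e^3=1$, then $\operatorname{av}_1(b^0)^3\ge\min(d,I)^{-1/2}$ with probability at least $1/3$ for large $I$. The SE value is zero.*

*(c) If $\kappa>2$ and $dI\le I^{\kappa/(\kappa-2)-\epsilon}$, there are a noise law with $\mathbb E|G_e|^\kappa<\infty$ and a fixed $t$ such that $Q_1^{t,t}\to\infty$ in probability.*

*(d) If $d=I^{o(1)}$ and the noise is Gaussian, then for each $q<\infty$ there are a deterministic initialization whose empirical law converges in $\mathsf W_q$ to the point mass at $1$, and a fixed $t$, such that $Q_1^{t,t}\to\infty$ in probability.*

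Appendix G gives the proof. Part (d) explains why sparse sampling needs more row moments than full observation.

## 7 CONCLUSION AND LIMITATIONS

The SE recursion of the fully observed Gaussian model remains valid down to any superlinear number of observations. It extends to learned cores through the single additional identity (9).

The horizon and channel dimensions remain fixed. The initialization must be independent of the mask and noise, so the result does not explain how to find an informative start. We have not optimized the exponent for nonsmooth maps, removed the $\epsilon$ from the smooth rate, or settled the window $dI=I^{\kappa/(\kappa-2)+o(1)}$.

## A NOTATION AND THE FROZEN RECURSION

For row arrays, $\|\cdot\|$ is the unnormalized Euclidean norm and $\|\cdot\|_\infty$ is the largest row norm. For linear and bilinear maps, $\|\cdot\|$ is the operator norm. We may assume that $\delta$ is small.

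Write $X\prec\zeta$, or $X=O_\prec(\zeta)$, if $\|X\|_{L^q}\le C_{q,\epsilon}\delta^{-\epsilon}\zeta$ for all $q<\infty$ and $\epsilon>0$, uniformly in free indices. This relation respects sums, products, and conditional expectations. Taking $q$ large shows that it respects maxima over $\delta^{-O(1)}$ indices. By Markov's inequality it implies $\mathbb P(|X|>\delta^{-\epsilon}\zeta)\le C\delta^D$ for every $D$.

We use three conventions.

1. Assumption 4.1 persists when $\delta$ is replaced by $\delta^\beta$, with $0<\beta\le1$, after enlarging $\Lambda_0$.
2. We relabel the rows of each mode uniformly at random. This preserves the law of all averaged statistics and gives $\|r_j\|_{L^q}\le C_q$ for each $j$.
3. In Appendices B–D we allow $\alpha_n=I/(\nu I_n)+O(\delta)$.

We also use three standard inequalities, with $q\ge2$.

- *Rosenthal.* Independent centered variables satisfy $\mathbb E|\sum X_l|^q\le C_q\{(\sum\mathbb EX_l^2)^{q/2}+\sum\mathbb E|X_l|^q\}$.
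- *Burkholder.* Martingale differences satisfy $\mathbb E|\sum X_l|^q\le C_q\mathbb E(\sum X_l^2)^{q/2}$.
- *Bernstein* (Tropp, 2012, Theorem 1.6). Let $X_l$ be independent centered $n_1\times n_2$ matrices of norm at most $\tau$. If $\|\sum\mathbb EX_lX_l^\top\|$ and $\|\sum\mathbb EX_l^\top X_l\|$ are at most $v$, then $\mathbb P(\|\sum X_l\|\ge y)\le(n_1+n_2)e^{-y^2/(2v+2\tau y/3)}$.

Take any bounded deterministic cores $\bar{\mathcal C}^{0:T}$, not necessarily produced by $\Gamma$, and run SE with them. By induction, (A2) and (A4) bound all its moments and its coefficients $\bar\theta=(\bar{\mathcal C}^t,\bar K_n^t,\bar\Omega_n^t)_{n,t}$.

Let $\mathcal T$ be the set of deterministic $\theta=(\mathcal C^t,K_n^t,\Omega_n^t)_{n,t}$ with $K_n^t\succeq0$ and each component within $\delta$ of its value in $\bar\theta$. The *frozen recursion* is (8) with coefficients $\theta$. Let $\mathcal E(\theta)$ be the difference inside the absolute value in (12) for this recursion.

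**Proposition A.1 (Frozen state evolution).** *We have $\sup_{\theta\in\mathcal T}|\mathcal E(\theta)|\prec\delta^{\gamma_0}$. Here $\gamma_0=1$ in the smooth case, and $\gamma_0=3^{-(T+1)}$ in general.*

Appendices B–D prove this proposition.

## B MIXED NORMS AND SLICE SUMS

In Appendices B and C, we fix $\theta$ and assume

$$I\le2\delta^{-A}\tag{14}$$

for a constant $A$, on which other constants may depend. Maxima over rows and entries then respect $\prec$.

Let $\mathbb E_0$ denote expectation given the rows. Put $\sigma^2=I^{1-N}\le\delta^2$ and $\mathring W_e=W_e-\mathbb E_0W_e$. Each row lies in order $\sigma^{-2}$ entries. Since $Z_e\prec1$, condition (A3) gives

$$\mathbb E_0W_e=\sigma^2\{Z_e/\nu+O_\prec(\delta)\},\quad\mathbb E_0\mathring W_e^2=\sigma^2\{1/\nu+O_\prec(\delta)\},\quad\mathbb E_0|W_e|^k\prec\sigma^2\delta^{k-2}\ \ (k\ge2).\tag{15}$$

In particular, $W_e\prec\delta$.

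### B.1 The mixed norm

**Lemma B.1 (Mixed-norm bound).** *Let $X$ have fixed order $k\ge2$, side lengths of order $I$, and independent entries given the rows. If $|\mathbb E_0X_e|+\mathbb E_0X_e^2\prec I^{1-k}$ and $X_e\prec1$, then $\|X\|_\star\prec1$.*

*Proof.* We may take the Euclidean arguments in (1) to be the first two. Put $\Lambda=1+I^{k-1}\max_e(|\mathbb E_0X_e|+\mathbb E_0X_e^2)$, so that $\Lambda\prec1$. Fix $\epsilon>0$ and let $\tau_+=\delta^{-\epsilon}$.

*Step 1: Layers.* Split $X$ into a small part with $|X_e|\le I^{1-k}$, a large part with $|X_e|>\tau_+$, and $O(\log I)$ dyadic layers $X^\tau$ containing the remaining entries with $\tau<|X_e|\le2\tau$. Then $X$ is the sum of $\mathbb E_0X$ and the centered versions of these pieces.

A tensor with entries bounded by $\beta$ has mixed norm at most $C\beta I^{k-1}$. This handles $\mathbb E_0X$ and the small part. The mixed norm is also at most the sum of the absolute entries. For the large part this sum is at most $CI^k\tau_+^{-l}\max_e|X_e|^{l+1}$, which is $\prec1$ for large fixed $l$. The same holds for its conditional expectation. It remains to bound $\mathring X=X^\tau-\mathbb E_0X^\tau$.

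*Step 2: Sign vectors.* Let a unit vector $v$ have ordered absolute entries $v_{(1)}\ge v_{(2)}\ge\cdots$, padded by a zero. Then $v=\sum_p(v_{(p)}-v_{(p+1)})s^{(p)}$, where $s^{(p)}$ has entries in $\{0,\pm1\}$ and support size $p$. Moreover,

$$\sum_p(v_{(p)}-v_{(p+1)})\sqrt p\le\sum_pv_{(p)}/\sqrt p\le C\sqrt{\log I}.$$

The cube is the convex hull of its vertices. It therefore suffices to bound $|\mathring X(s_1,\dots,s_k)|/\sqrt{pp'}$ over vectors with entries in $\{0,\pm1\}$, where $p,p'$ are the support sizes of $s_1,s_2$. There are $e^{O(I)}$ choices.

*Step 3: Large supports.* Suppose $\sqrt{pp'}\ge\tau I$. The conditional variance of $\mathring X(s)$ is at most $C\Lambda pp'/I$, and each summand is at most $4\tau$. For $y\ge1$, the scalar Bernstein inequality and a union bound give

$$|\mathring X(s)|\le Cy\big(\sqrt{\Lambda pp'}+\tau I\big)\le C'y\sqrt{\Lambda pp'}$$

for all such $s$, with conditional probability at least $1-2e^{-y}$.

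*Step 4: Small supports.* Suppose $\sqrt{pp'}<\tau I$. Form the matrix $\Pi_{jj'}=\sum_{e:\,e_1=j,\,e_2=j'}|X_e^\tau|$. Since $|X_e^\tau|\le X_e^2/\tau$, we have $\mathbb E_0\Pi_{jj'}\le C\Lambda/(\tau I)$. Hence

$$\frac{|\mathring X(s)|}{\sqrt{pp'}}\le\|\Pi-\mathbb E_0\Pi\|+\frac{C\Lambda\sqrt{pp'}}{\tau I}\le\|\Pi-\mathbb E_0\Pi\|+C\Lambda.$$

The matrix $\Pi-\mathbb E_0\Pi$ is a sum of independent single-entry matrices. Their norms are at most $2\tau_+$ and their variance parameter is at most $C\Lambda$. The matrix Bernstein inequality gives $\|\Pi-\mathbb E_0\Pi\|\prec\tau_+$.

Thus $\|X\|_\star\prec\delta^{-\epsilon}$ for every $\epsilon>0$, which proves the lemma. □

Fix $i\in V_n$. The lemma applies to $W$. It also applies to the order-$(N-1)$ slice $(W_e/\delta)_{e\ni i}$, because $\sigma^2\delta^{-2}\le I^{2-N}$.

For a bounded core, put $\Phi(x)=\sum_eW_e\mathcal C(x_e)$. Write $x=(x_i,y)$. Then

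$$\Phi(x_i,y)=\Phi_\circ(y)+x_i^\top\varphi(y),\qquad\varphi(y)=\sum_{e\ni i}W_e\nabla_n\mathcal C(y_e).$$

Expand the core in coordinates and telescope the products. The two mixed-norm bounds give a random $\Lambda\prec1$ such that

$$\|\nabla^2\Phi(x)\|\le\Lambda h^N,\quad\|\nabla^2\Phi(x)-\nabla^2\Phi(x')\|\le\Lambda h^N\|x-x'\|_\infty,\quad\|D^2\varphi(y)\|\le\Lambda h^N\delta.\tag{16}$$

These hold simultaneously for all $h\ge1$ and all arrays with sup norm at most $h$. The first two bounds also apply to $\nabla^2\Phi_\circ(y)$ and $D\varphi(y)$, which are blocks of $\nabla^2\Phi(0,y)$.

### B.2 Sums over one slice

Let $\mathcal F_i$ be generated by all rows and all $W_e$ with $i\notin e$. For a matrix $R$ acting on row arrays, let $\operatorname{tr}_mR=I_m^{-1}\sum_{j\in V_m}R_{jj}$ be its average diagonal block in mode $m$.

**Lemma B.2 (Linear and quadratic forms).** *Let $y,y',v,R$ be $\mathcal F_i$-measurable and indexed by $V\setminus\{i\}$, with $\|y\|_\infty,\|y'\|_\infty,\|v\|,\|R\|\prec1$. Put $H=D\varphi(y)$, and define $H'$ likewise from $y'$ and a bounded core $\mathcal C'$. Let $E_m=\operatorname{av}_myy'^\top$ for $m\ne n$. Then $\varphi(y)\prec1$, $Hv\prec\delta$, and*

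$$HRH'^\top=\sum_{m\ne n}\mathcal K_n\big(\mathcal C,\mathcal C';E[m\to\operatorname{tr}_mR]\big)+O_\prec(\delta).$$

*Proof.* All sums run over entries containing $i$. Let $c_e\prec1$ be $\mathcal F_i$-measurable, with $\sigma(\sum|c_e|^2)^{1/2}\prec\zeta$. Then

$$\sum|\mathbb E_0W_e||c_e|\prec\zeta,\qquad\sum\mathring W_ec_e\prec\zeta+\delta,\qquad\sum\mathring W_e^2c_e=\frac{\sigma^2}\nu\sum c_e+O_\prec(\delta).\tag{17}$$

The first bound follows from Cauchy–Schwarz. For the second, Rosenthal's inequality given $\mathcal F_i$ and (15) yield the $L^q$ bound $C\delta^{-\epsilon}(\zeta+\delta^{1-2/q})$, and $q$ is arbitrary. For the third, apply the same inequality to $\mathring W_e^2-\mathbb E_0\mathring W_e^2$. Taking $\zeta=1$ gives $\varphi(y)\prec1$.

Write $H=\sum W_eB_e$. The matrix $B_e$ has a block $B_{e,j}\prec1$ at each $j\in e\setminus\{i\}$ and vanishes elsewhere. Each $j$ shares $O(I^{N-2})$ entries with $i$. Hence $\sigma(\sum|B_ev|^2)^{1/2}\prec I^{-1/2}$, simultaneously over unit vectors $v$. Now (17) gives $Hv\prec\delta$ and $\|\sum(\mathbb E_0W_e)B_e\|\prec\delta$. Since $\|H\|,\|H'\|\prec1$ by (16),

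$$HRH'^\top=\sum_{e,e'}\mathring W_e\mathring W_{e'}B_eRB_{e'}'^\top+O_\prec(\delta).$$

Order the entries and put $Y_e=\sum_{e'<e}\mathring W_{e'}B_eRB_{e'}'^\top$. The preceding linear estimate, with $v$ a column of $R^\top B_e^\top$, gives $Y_e\prec\delta$. The martingale $\sum\mathring W_eY_e$ has square function at most $\max_e|Y_e|(\sum\mathring W_e^2)^{1/2}\prec\delta$. By Burkholder's inequality it is $\prec\delta$. Reversing the order handles $e'>e$.

By (17), the terms with $e=e'$ equal

$$\frac{\sigma^2}\nu\sum_e\sum_{j,j'\in e\setminus\{i\}}B_{e,j}R_{jj'}B_{e,j'}'^\top+O_\prec(\delta).$$

A pair $j\ne j'$ shares $O(I^{N-3})$ entries with $i$. These pairs contribute at most an $O_\prec(1)$ multiple of $I^{-2}\sum_{j,j'}|R_{jj'}|\le CI^{-1}\|R\|_{\mathrm F}\prec I^{-1/2}$. For $j=j'\in V_m$, the sum over $e$ factorizes across modes. By (4) it gives the $m$th term of the claim, up to $O_\prec(\delta)$. □

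## C LEAVE-ONE-OUT STATE EVOLUTION

### C.1 Deleting a row

Let $\Phi^t,\Phi_\circ^t,\varphi^t$ correspond to the core $\mathcal C^t$. Let $f_t$ and $\Omega^t$ act row by row, with their frozen parameters. Write $x^t=(x_i^t,y^t)$ and $b^t=(b_i^t,z^t)$. The recursion becomes

$$b_i^t=\varphi^t(y^t)-\Omega_n^tx_i^{t-1},\qquad z^t=\nabla\Phi_\circ^t(y^t)-\Omega^ty^{t-1}+D\varphi^t(y^t)^\top x_i^t.\tag{18}$$

The deleted trajectory starts from $\hat y^0=y^0$ and $\hat y^{-1}=0$, and obeys

$$\hat z^t=\nabla\Phi_\circ^t(\hat y^t)-\Omega^t\hat y^{t-1},\qquad\hat y^{t+1}=f_t(\hat z^t).$$

It is $\mathcal F_i$-measurable. Put $H^t=D\varphi^t(\hat y^t)$.

Given matrices $\mathsf A^t,\mathsf J^t$ and inputs $h^t$, consider the linear system

$$\zeta^t=\mathsf A^t\eta^t-\Omega^t\eta^{t-1}+h^t,\qquad\eta^{t+1}=\mathsf J^{t+1}\zeta^t,\qquad\eta^0=\eta^{-1}=0.\tag{19}$$

Its solution has the form $\zeta^t=\sum_{s\le t}L^{t,s}h^s$ and $\eta^t=\sum_{s<t}R^{t,s}h^s$, where

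$$L^{t,t}=\mathrm{Id},\qquad R^{t,s}=\mathsf J^tL^{t-1,s}.\tag{20}$$

These *responses* are fixed noncommutative polynomials in the coefficient matrices through time $t$.

From now on, $L,R$ denote the responses for $\mathsf A^t=\nabla^2\Phi^t(x^t)$ and $\mathsf J^t=Df_{t-1}(b^{t-1})$. The $\mathcal F_i$-measurable responses $\hat L,\hat R$ use $\hat{\mathsf A}^t=\nabla^2\Phi_\circ^t(\hat y^t)$ and $\hat{\mathsf J}^t=Df_{t-1}(\hat z^{t-1})$.

**Lemma C.1 (Stability).** *Throughout the horizon, $x^t,b^t,\hat y^t,\hat z^t$ have sup norm $\prec1$. The differences $y^t-\hat y^t$ and $z^t-\hat z^t$ have Euclidean norm $\prec1$ and sup norm $\prec\delta$. For $t\le T$, with errors in Euclidean norm,*

$$z^t-\hat z^t=\sum_{s\le t}\hat L^{t,s}(H^s)^\top x_i^s+O_\prec(\delta),\qquad y^t-\hat y^t=\sum_{s<t}\hat R^{t,s}(H^s)^\top x_i^s+O_\prec(\delta).\tag{21}$$

*For every $\mathcal F_i$-measurable $v$ with $\|v\|\prec1$,*

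$$v^\top(z^t-\hat z^t)\prec\delta.\tag{22}$$

*Proof.* We induct on $t$, simultaneously for all $i$. Assume the norm bounds for iterates through time $t$ and for fields through time $t-1$. They hold at $t=0$.

The differences solve (19) exactly through time $t$, with inputs $h^s=D\varphi^s(y^s)^\top x_i^s$. The coefficient matrices are the averages of $\nabla^2\Phi_\circ^s$ and $Df_{s-1}$ along the segments joining the two trajectories. By (16), (A4), and the induction hypothesis, they have norm $\prec1$ and lie within $O_\prec(\delta)$ of $\hat{\mathsf A}^s,\hat{\mathsf J}^s$. Likewise $\|H^s\|\prec1$ and $h^s=(H^s)^\top x_i^s+O_\prec(\delta)$. Telescoping the response polynomials proves (21), and hence $\|z^t-\hat z^t\|\prec1$.

Lemma B.2 gives $H^s(\hat L^{t,s})^\top v\prec\delta$, which proves (22). Taking coordinate vectors gives $\|z^t-\hat z^t\|_\infty\prec\delta$.

Next, $\varphi^t(\hat y^t)\prec1$ by Lemma B.2, and $\varphi^t(y^t)-\varphi^t(\hat y^t)\prec1$ by (16). Thus $b_i^t\prec1$. Since $i$ is arbitrary, $\|b^t\|_\infty\prec1$, and so $\|\hat z^t\|_\infty\prec1$. Condition (A4) transfers these bounds to the iterates at time $t+1$. □

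### C.2 Reaction and self-response

For $s<t$, define the uncancelled reaction

$$\Xi_i^{t,s}=H^t\hat R^{t,s}(H^s)^\top-\mathbf 1_{\{s=t-1\}}\Omega_n^t.$$

**Lemma C.2 (Reaction identities).** *The following hold up to errors $O_\prec(\delta)$, with $s<t$ in the last two:*

$$b_i^t=\varphi^t(\hat y^t)+\sum_{s<t}\Xi_i^{t,s}x_i^s,\tag{23}$$

$$L_{ii}^{t,s}=\sum_{s<l<t}\Xi_i^{t,l}R_{ii}^{l,s},\tag{24}$$

$$\Xi_i^{t,s}=\sum_{m\ne n}\mathcal K_n\big(\mathcal C^t,\mathcal C^s;Q^{t,s}[m\to\operatorname{tr}_mR^{t,s}]\big)-\mathbf 1_{\{s=t-1\}}\Omega_n^t.\tag{25}$$

*Proof.* Expand $\varphi^t$ around $\hat y^t$ in (18). The second-order remainder is $\prec\delta$ by the last bound in (16). Substituting (21) gives (23).

By (16) and Lemma C.1, the following hold in operator norm, with blocks indexed by $i$ and its complement:

$$\mathsf A^l=\begin{pmatrix}0&H^l\\(H^l)^\top&\hat{\mathsf A}^l\end{pmatrix}+O_\prec(\delta),\qquad\mathsf J^l=\mathsf J_{ii}^l\oplus\hat{\mathsf J}^l+O_\prec(\delta).\tag{26}$$

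All these matrices, and hence all responses, have norm $\prec1$. Drive the full system (19) by a unit input at row $i$ and time $s$ only. Away from $i$, the solution obeys the hatted system with inputs $(H^l)^\top\eta_i^l$, up to $O_\prec(\delta)$. That part of $\eta^t$ therefore equals $\sum_{l<t}\hat R^{t,l}(H^l)^\top\eta_i^l+O_\prec(\delta)$. For $t>s$, the equation at row $i$ then reads

$$\zeta_i^t=\sum_{l<t}\Xi_i^{t,l}\eta_i^l+O_\prec(\delta).$$

Since $\eta^l=0$ for $l\le s$, this is (24).

The off-diagonal blocks in (26) have bounded rank. Thus $\mathsf A^l$ and $\mathsf J^l$ differ from $0\oplus\hat{\mathsf A}^l$ and $\mathsf J_{ii}^l\oplus\hat{\mathsf J}^l$ by $O_\prec(\delta\sqrt I)$ in Frobenius norm. The same holds for the corresponding responses. Cauchy–Schwarz gives $\operatorname{tr}_mR^{t,s}-\operatorname{tr}_m\hat R^{t,s}\prec\delta$ for $m\ne n$. The overlaps of the two trajectories also agree up to $O_\prec(\delta)$. Lemma B.2 now gives (25). □

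### C.3 Closing the induction

**Lemma C.3 (Polynomial-size systems).** *Under (14), $\mathcal E(\theta)\prec\delta^{\gamma_0}$, with constants uniform in $\theta\in\mathcal T$.*

*Proof.* We begin with the smooth case. Let $(\mathrm H_t)$ be the following two statements.

- For every mode and every smooth $\psi$, we have $\operatorname{av}_n\psi(r,b^{0:t})=\mathbb E\psi(\bar a_n,\bar x_n^0,\bar b_n^{0:t})+O_\prec(\delta)$.
- For every row $j$ and all $s<l\le t$, we have $\Xi_j^{l,s}\prec\delta$.

Condition (A2) gives $(\mathrm H_{-1})$. Assume $(\mathrm H_{t-1})$.

*Step 1: Onsager cancellation.* Replacing $K_n^l$ by $\bar K_n^l$ inside a row map or its Jacobian costs $O_\prec(\delta)$. Hence $Q^{l,s},M^l,J^l$ are within $O_\prec(\delta)$ of their population values for $l,s\le t$.

By (20), $\operatorname{tr}_mR^{t,t-1}=J_m^t$. For $s<t-1$, equations (20) and (24) and the induction hypothesis give $R_{jj}^{t,s}=\mathsf J_{jj}^tL_{jj}^{t-1,s}\prec\delta$. Now (25) and the definition of $\bar\Omega_n^t$ yield $\Xi_i^{t,s}\prec\delta$ for all $s<t$. By (23),

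$$b_i^{0:t}=g_i+O_\prec(\delta),\qquad g_i=(\varphi^l(\hat y^l))_{l\le t}.$$

*Step 2: The law of one row.* Given $\mathcal F_i$, the vector $g_i$ is a sum of independent terms $W_ec_e$ with $c_e\prec1$. Note that $Z_e=\nabla_n\mathcal C^\star(a_e)^\top a_i$. By (5), (15), and Step 1, the conditional mean of $g_i$ is $(\mathcal K_n(\bar{\mathcal C}^l,\mathcal C^\star;\bar M^l)a_i)_l+O_\prec(\delta)$. Its conditional covariance is (11) up to $O_\prec(\delta)$.

Apply Lindeberg's method, replacing the centered summands one at a time by Gaussian vectors with the same covariance. The Taylor terms through order two agree in expectation. With the current summand removed, each hybrid sum is independent of it and has conditional moments $\prec1$ by Rosenthal's inequality. If the third derivatives of $\psi$ grow with degree $k$, the total remainder is an $O_\prec(1)$ multiple of

$$\sum_{e\ni i}\big(\mathbb E_0|\mathring W_e|^3+\mathbb E_0|\mathring W_e|^{3+k}+\sigma^3\big)\prec\delta.$$

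Next move the Gaussian mean and covariance linearly to their population values. The derivative of the expectation along this path involves only the first two derivatives of $\psi$, even for singular covariances. This step therefore also costs $O_\prec(\delta)$.

Let $\bar\psi(r)$ be the SE expectation of $\psi$ with the initial pair fixed at $r$. We have shown that

$$Y_i:=\psi(r_i,b_i^{0:t})-\bar\psi(r_i)\prec1,\qquad\mathbb E[Y_i\mid\mathcal F_i]\prec\delta.$$

*Step 3: Concentration.* Put $F=\operatorname{av}_nY$. Define the $\mathcal F_i$-measurable variable

$$F_i=I_n^{-1}\sum_{j\in V_n\setminus\{i\}}\{\psi(r_j,\hat z_j^{0:t})-\bar\psi(r_j)\}.$$

Taylor expansion and Lemma C.1 give

$$F-F_i=I_n^{-1}\sum_{s\le t}(v^s)^\top(z^s-\hat z^s)+O_\prec(I^{-1}).$$

Here $v^s$ collects the gradients of $\psi$ along the deleted trajectory. It is $\mathcal F_i$-measurable, and $\|v^s\|\prec\sqrt I$. By (22), $F-F_i\prec\delta I^{-1/2}\le\delta^2$. For even $q$,

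$$\mathbb EF^q=\frac1{I_n}\sum_{i\in V_n}\Big(\mathbb E\big[\mathbb E[Y_i\mid\mathcal F_i]F_i^{q-1}\big]+\mathbb E\big[Y_i(F^{q-1}-F_i^{q-1})\big]\Big).$$

Put $\chi=\|F\|_{L^q}+\delta$, so that $\|F_i\|_{L^q}\le C\chi$. Hölder's inequality gives

$$\mathbb EF^q\le C\delta^{-\epsilon}(\delta\chi^{q-1}+\delta^2\chi^{q-2})\le C\delta^{1-\epsilon}\chi^{q-1}.$$

Thus $\chi\le C\delta^{1-\epsilon}$, that is, $F\prec\delta$. Applying (A2) to the pseudo-Lipschitz function $\bar\psi$ proves $(\mathrm H_t)$.

*Step 4: Nonsmooth maps.* Now state $(\mathrm H_t)$ for all pseudo-Lipschitz tests. Given this form of $(\mathrm H_{t-1})$, Step 1 needs only (A4). Steps 2 and 3 still apply to smooth tests, uniformly over tests with common derivative bounds.

Mollify a pseudo-Lipschitz test at scale $h\le1$. This changes it by at most $h$ times a polynomial, and bounds its first three derivatives by $h^{-2}$ times a polynomial. The resulting error is $\prec h+h^{-2}\delta$. Taking $h=\delta^{1/3}$ gives $(\mathrm H_t)$ with $\delta^{1/3}$ in place of $\delta$. By convention 1, the induction continues with that parameter.

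In both cases, a test of the full history is, up to $O_\prec(\delta)$, a test of $(r,b^{0:T})$ obtained by composing with the maps $f_{n,t}(\cdot,\bar K_n^t)$. So $(\mathrm H_T)$ proves the lemma. □

## D ARBITRARILY SPARSE SAMPLING

We now drop (14) and finish the proof of Proposition A.1.

### D.1 Local bounds

View the observed entries as edges of a hypergraph on $V$. Let $\mathcal N_i$ consist of $i$, all edges meeting a vertex within distance $T$ of $i$, and their vertices. Mark it with the values $r_j$ and $W_e$. Put

$$\Upsilon_i=\sum_{j\in\mathcal N_i}(1+|r_j|)+\sum_{e\in\mathcal N_i}(1+|W_e|).$$

Write $\mathcal E(\theta)=\operatorname{av}_n\Psi(\theta)$, where $\Psi_i$ is the test value at row $i$ minus its SE expectation. Since the coefficients are frozen, $\Psi_i$ is a function of the marked neighborhood $\mathcal N_i$. Induction in (8) gives a fixed $k$ such that

$$\sup_{\mathcal T}|\Psi_i|+\operatorname{Lip}_{\mathcal T}\Psi_i\le C\Upsilon_i^k.\tag{27}$$

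Given the mask, each mark has bounded moments, by convention 2 and (A3). The size of $\mathcal N_i$ is dominated by a branching process of depth $T+1$ with binomial numbers of edges of mean $O(d)$. Minkowski's inequality therefore gives

$$\|\Upsilon_i\|_{L^q}\le C_qd^{T+1}\le C_q\delta^{-\Lambda_0(T+1)}.\tag{28}$$

### D.2 Changing the size

Fix an even $q$, and let $A\ge\max(2,\Lambda_0)$ be chosen below. If (14) holds, use Lemma C.3. Otherwise construct a second system with sizes $I_m'=\lceil\delta^{-A}I_m/I\rceil$. Their geometric mean $I'$ lies in $[\delta^{-A},2\delta^{-A}]$.

Keep $d,w,\theta,\mu_m$, and $\alpha_m$ unchanged, and use the sampling probability $d/I'^{N-1}\le1$. Draw the new rows with replacement from the original rows of the same mode. Rosenthal's inequality verifies (A2). Also $I'/I_m'=I/I_m+O(1/I')$, as required by convention 3. The second system thus satisfies Assumption 4.1, with constants independent of $A$, and it satisfies (14).

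In each system choose $q$ independent uniform roots in mode $n$. We claim that their marked neighborhoods can be coupled to agree outside an event of probability

$$Cd^{T+2}(I')^{-1/4}.\tag{29}$$

Consider the forest in which a mode-$m$ vertex has a Poisson$(dI/I_m)$ number of child edges, each with $N-1$ new vertices. Explore the original hypergraph breadth first, stopping if more than $I^{1/4}$ vertices are found. By Markov's inequality, this happens with probability $O(d^{T+1}I^{-1/4})$. Two roots coincide with probability $O(1/I)$. At each processed vertex:

- A new edge meets another known vertex with probability $O(dI^{-3/4})$.
- Two new edges share a further vertex with probability $O(d^2/I)$.
- The number of edges avoiding the other known vertices is binomial. It is within total variation $O(\rho+dI^{-3/4})$ of the required Poisson law.

Summing over at most $I^{1/4}$ steps couples the exploration to the forest with failure probability $O(d^{T+2}I^{-1/4})$. The same argument applies to the second system, whose Poisson means differ by $O(d/I')$.

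The vertex marks are samples from the original rows, without replacement in the first system and with replacement in the second. For at most $I^{1/4}$ vertices, these laws differ by $O(I^{-1/2})$ in total variation. Finally, use the same $U_e$ on matched edges. This proves (29).

The moment $\mathbb E\mathcal E^q$ is the expected product of $\Psi$ over the $q$ roots. By (27) and (28), this product has $L^2$ norm at most $C\delta^{-B}$ in both systems, with $B$ independent of $A$. Cauchy–Schwarz and (29) give

$$|\mathbb E\mathcal E^q-\mathbb E\mathcal E'^q|\le C\delta^{-B}\big(d^{T+2}\delta^{A/4}\big)^{1/2}\le C\delta^q$$

once $A=A(q)$ is large enough. Lemma C.3 bounds $\mathbb E\mathcal E'^q$. Hence $\mathcal E(\theta)\prec\delta^{\gamma_0}$ at every size.

### D.3 Uniformity in the coefficients

By (27) and (28), the Lipschitz constant of $\mathcal E$ on $\mathcal T$ is $\prec\delta^{-B'}$ for a fixed $B'$. The set $\mathcal T$ has fixed dimension, so it has a $\delta^{B'+1}$-net of size $\delta^{-O(1)}$. The maximum of $|\mathcal E|$ over this net is $\prec\delta^{\gamma_0}$, and the discretization error is $\prec\delta$. This proves Proposition A.1. □

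## E EMPIRICAL COEFFICIENTS AND THE LEARNED CORE

Let $\bar\theta$ now be generated by the full recursion of Section 4.1. For the frozen trajectory, put $\Sigma^t(\theta)=(\mathcal S^t,M^t,(Q^{t,s})_{s\le t},J^t)$. It depends only on the coefficients before time $t$.

**Lemma E.1 (Uniform statistics).** *We have $\sup_{\theta\in\mathcal T}|\Sigma^t(\theta)-\bar\Sigma^t|\prec\delta^{\gamma_0}$.*

*Proof.* The entries of $M^t$ and $Q^{t,s}$ are averages covered by Proposition A.1. So are those of $J^t$, after $K_n^{t-1}$ is replaced by $\bar K_n^{t-1}$. That replacement costs at most $C\delta\operatorname{av}_n(1+|b^{t-1}|^2)^k$, which the proposition also controls.

For $\mathcal S^t$, fix a unit core $\mathcal D$. Consider SE with horizon $t$ and cores $\bar{\mathcal C}^0,\dots,\bar{\mathcal C}^{t-1},\mathcal D$, and mark its final objects with a tilde. In the frozen recursion, keep the earlier coefficients and use these new population coefficients at time $t$. The iterate $x^t$ is unchanged, and (8) gives

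$$\langle\mathcal S^t,\mathcal D\rangle=\frac{I_1}I\operatorname{av}_1\,(x^t)^\top\big(\tilde b^t+\tilde\Omega_1^tx^{t-1}\big).$$

Apply Proposition A.1 to this average. Its population value is

$$\big\langle\mathcal K_1(\mathcal D,\mathcal C^\star;\bar M^t),\bar M_1^t\big\rangle+\big\langle\mathcal K_1(\mathcal D,\bar{\mathcal C}^{t-1};\bar Q^{t,t-1}),\bar J_1^t\big\rangle+\big\langle\tilde\Omega_1^t,\bar Q_1^{t,t-1}\big\rangle.$$

The middle term is $\mathbb E(\bar x_1^t)^\top\tilde u_1^t$, computed by Gaussian integration by parts. By (4),

$$\frac{I_1}I\big\langle\mathcal K_1(\mathcal D,\mathcal C;E),E_1\big\rangle=\frac1\nu\langle\mathcal D,E^\otimes\mathcal C\rangle.$$

The three terms therefore give the signal term of (9), its summand $m=1$, and its remaining summands. Let $\mathcal D$ range over an orthonormal basis. □

*Proof of Theorem 4.2.* Fix $\epsilon\in(0,1)$ and put $\beta_t=((1-\epsilon)\gamma_0)^t$. We show by induction that the actual coefficients before time $t$ are within $\delta^{\beta_t}$ of their population values, outside an event of probability $O(\delta^D)$ for every $D$. There is nothing to prove at $t=0$.

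On the good event, complete these coefficients with the later components of $\bar\theta$. The result lies in the set $\mathcal T$ for the accuracy parameter $\delta^{\beta_t}$. Its frozen trajectory agrees with the actual trajectory through $x^t$. Lemma E.1 is uniform over that set, so it applies to this random choice. It gives

$$|\Sigma^t-\bar\Sigma^t|\le\delta^{(1-\epsilon/2)\gamma_0\beta_t}$$

outside another event of probability $O(\delta^D)$. The maps in (7) are Lipschitz on bounded sets. For small $\delta$, the coefficients at time $t$ are thus within $\delta^{\beta_{t+1}}$ of their population values.

After time $T$, apply Proposition A.1 once more, with accuracy $\delta^{\beta_{T+1}}$. This proves the theorem with $\gamma=\beta_{T+2}$. When $\gamma_0=1$, this exponent tends to one as $\epsilon\to0$. □

## F PROOF OF THE SAMPLE-SIZE CONDITIONS

Pass to a subsequence along which the row laws converge almost surely, and condition on the rows. By the subsequence criterion and bounded convergence, it suffices to treat deterministic rows.

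SE is continuous in $(\alpha_n,\mu_n)$. To see this, couple the initial pairs, and write each Gaussian history as its covariance square root applied to a common standard Gaussian vector. Square roots are continuous on positive-semidefinite matrices. Induction with (A4) propagates convergence in every $L^q$, together with convergence of the coefficients. For the maps in (c), the same induction propagates convergence in $L^2$.

For (a) and (b), it is therefore enough to verify Assumption 4.1 with $\delta\to0$, using the empirical row laws as reference laws.

*Case (a).* Use (13).

*Case (b).* Put $\ell=(dI)^{1/\kappa}$ and $\eta=\ell/\sqrt d$. The hypothesis gives

$$d^{-1/2}\le\eta=I^{1/2}(dI)^{-(\kappa-2)/(2\kappa)}\le I^{-c}$$

for some $c>0$. The probability that an observed entry has $|G_e|>\ell$ is at most $\ell^\kappa\mathbb P(|G_e|>\ell)$, which tends to zero. We may thus replace $G_e$ by $\tilde G_e=G_e\mathbf 1_{\{|G_e|\le\ell\}}$. Then

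$$\sqrt d\,|\mathbb E\tilde G_e|\le C\sqrt d\,\ell^{1-\kappa}=C\eta/I,\qquad|\mathbb E\tilde G_e^2-1|\le C\ell^{2-\kappa}=C\eta^2/I,$$

and $d^{1-k/2}\mathbb E|\tilde G_e|^k\le\eta^{k-2}$ for $k\ge3$. These bounds give (A3) with $\delta=\max(\eta,I^{-1/2})$. Condition (A1) holds because $\delta$ is polynomially small in $I$.

*Case (c).* Clip every coordinate of the rows to $[-h,h]$. Build $W^h$ from the clipped rows $r^h$, with the same mask and noise. Case (a) applies to this system. Convergence in $\mathsf W_2$ implies that $\tau=I^{-1/2}\|r-r^h\|$ satisfies $\lim_{h\to\infty}\limsup_I\tau=0$.

Let $|X|_*=I^{N/2-1}\sup_{\|v_m\|\le1}|X(v_1,\dots,v_N)|$. We use the net argument of Anonymous (2026, Lemma C.2). The supremum is at most twice the maximum over a product of $1/(2N)$-nets of the spheres, which has $e^{O(I)}$ points. The variables $\xi_eG_e$ are independent, centered, and sub-Gaussian. A union bound shows that the noise part of $W$ has $|\cdot|_*\le C$ with probability tending to one.

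The signal part has Frobenius norm at most $\|Z\|_{\mathrm F}/(\nu d)\le CI^{1-N/2}$. Telescoping the planted factors gives $\|W-W^h\|_{\mathrm F}\le CI^{1-N/2}\tau$. Thus $|W|_*,|W^h|_*\le C$ and $|W-W^h|_*\le C\tau$, with $C$ independent of $h$.

Measure row arrays by $I^{-1/2}\|\cdot\|$ and the data by $|\cdot|_*$. Under the hypotheses of (c), each operation in (6)–(8) is Lipschitz on bounded sets in these norms. The two trajectories and their coefficients therefore differ by at most $C\tau$. By Cauchy–Schwarz, so do the averages of a test of order two. Let $I\to\infty$ and then $h\to\infty$, using continuity of SE. □

## G SEPARATING EXAMPLES

We prove Proposition 6.1.

*Part (a).* The slices of mode 1 are independent. A fraction $e^{-d}+o_{\mathbb P}(1)$ of them contain no observation, and these have $b_i^0=0$. The SE law has no atom.

*Part (b).* The fields $b_i^0=d^{-1/2}\sum_{e\ni i}\xi_eG_e$, for $i\in V_1$, are i.i.d. with third moment $d^{-1/2}$. Their moments converge to those of a standard Gaussian. By Lyapunov's theorem,

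$$\operatorname{av}_1(b^0)^3=d^{-1/2}+\sqrt{15/I}\,\zeta_I,\qquad\zeta_I\Rightarrow\mathcal N(0,1).$$

The claim follows because $\mathbb P(\mathcal N(0,1)>15^{-1/2})>1/3$.

The other two parts rely on amplification along one entry. Set $k_0=0$ and $k_{t+1}=1+(N-1)k_t$. Then $t\le k_t\le(N-1)^t$.

**Lemma G.1 (Single-entry amplification).** *Suppose $x_j^0=h\ge1$ for all $j\in e$, and fix all weights except $W_e$. Then, for $j\in e$, the iterate $x_j^t$ is a polynomial in $W_e$ of degree $k_t$ with leading coefficient $h^{(N-1)^t}$.*

*Proof.* We also show that every coordinate of $x^t$ has degree at most $k_t$. Both claims hold at $t=0$. In (8), for $j\in e$, the entry $e$ contributes a polynomial of degree $k_{t+1}$ with the stated leading coefficient at time $t+1$. Every other entry contributes degree at most $(N-1)k_t$.

For $t\ge1$, the reaction is $\Omega_n^t=\sum_{m\ne n}\prod_{l\ne n,m}Q_l^{t,t-1}$. The Onsager term thus has degree at most

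$$k_{t-1}+(N-2)(k_t+k_{t-1})=(N-1)k_t-1.$$

Neither of these contributions can cancel the leading term. □

If $W_e$ is at distance at least $\Delta$ from all complex roots of this polynomial for $j=e_1$, then

$$Q_1^{t,t}\ge I^{-1}(h\Delta)^{2k_t}.\tag{30}$$

If the conditional density of $W_e$, given the other weights, is at most $p$, this distance condition fails with probability at most $2k_t\Delta p$.

*Part (c).* By the hypothesis, we can choose $\kappa'>\kappa$ and $c>0$ with $(dI)^{1/\kappa'}d^{-1/2}\ge I^{3c}$. Let the noise be symmetric Pareto with tail index $\kappa'$, scaled to unit variance. Put $\ell=(dI)^{1/\kappa'}I^{-c}$.

The number of observed entries with $|G_e|>\ell$ is binomial with mean of order $I^{c\kappa'}$. Such an entry therefore exists with probability tending to one. Choose the first in a fixed order. Condition on its identity, the mask, and all other noise variables. Then $G_e$ has its original law conditioned on $|G_e|>\ell$, so $W_e$ has density at most $C\sqrt d/\ell\le CI^{-2c}$. Apply (30) with $h=1$, $\Delta=I^c$, and $t>1/c$.

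*Part (d).* Put $h=I^{1/(2N(q+1))}$. In each mode, set $x_j^0=h$ on $\lceil Ih^{-q-1}\rceil$ rows and $x_j^0=1$ elsewhere. The empirical law converges in $\mathsf W_q$ to the point mass at $1$.

The number of observed entries whose indices all have initial value $h$ is binomial, with mean at least $dIh^{-N(q+1)}\ge\sqrt I$. With probability tending to one, we can choose such an entry using only the mask. Its weight has conditional density at most $\sqrt d=I^{o(1)}$. Apply (30) with $\Delta=h^{-1/2}$ and $t>2N(q+1)$. □
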